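# ETH-Tight Bounds for Multi-Agent Routing under Crossing Costs on Graphs with Few Edges or Vertices

Claude

*Autonomous unpublished manuscript*

## Abstract

In Crossing Cost Multi-Agent Routing (CC-MAR), agents choose paths in a mixed graph, and two agents pay whenever they traverse an undirected edge in opposite directions. Hanaka, Melissinos and Ono introduced the model. They showed that, up to polynomial factors, the total cost can be minimized in time $2^{2^{O(|E|)}}$ or $|V|^{O(|V|^3)}$, where $E$ is the set of undirected edges.

We determine how far these two bounds can be improved under the Exponential Time Hypothesis (ETH). The answers are $2^{\Theta(|E|\log|E|)}$ and $2^{\Theta(|V|\log|V|)}$. The algorithm handles arbitrary weights in polynomial space. The lower bound holds on unweighted graphs of maximum degree three, with polynomially many agents that each have at most two possible paths.

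We also study the vertex cover number $\mathrm{vc}$. For unweighted instances without shared terminals, we give an algorithm with parameter dependence $2^{O(\mathrm{vc}^2\log \mathrm{vc})}$ and exclude $2^{o(\mathrm{vc}^2)}$ under ETH. With shared terminals, the problem is NP-hard on unweighted graphs with $\mathrm{vc}\le 8$.

## 1 Introduction

Robots that share a narrow corridor obstruct one another mainly when they travel in opposite directions. Hanaka, Melissinos and Ono [1] model this by **Crossing Cost Multi-Agent Routing (CC-MAR)**. Each agent receives a path in a mixed graph $G=(V,E,A)$. Arcs are free, and an undirected edge costs its weight times the product of its loads in the two directions.

A solution of cost zero exists exactly when the edges can be oriented so that every agent reaches its destination. This is the Steiner Orientation problem, which can be solved by trying all $2^{|E|}$ orientations. When crossings are unavoidable, an orientation no longer describes a solution, and the algorithm of [1] is doubly exponential in $|E|$. The lower bounds inherited from Steiner Orientation are only singly exponential. How much harder is it to minimize crossings than to avoid them?

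| Parameter | Upper bound in [1] | New upper bound | New lower bound |
|---|---|---|---|
| $m=\lvert E\rvert$ | $2^{2^{O(m)}}$ | $2^{O(m\log m)}$ | no $2^{o(m\log m)}$ |
| $n=\lvert V\rvert$ | $n^{O(n^3)}$ | $2^{O(n\log n)}$ | no $2^{o(n\log n)}$ |
| $a=\lvert A\rvert$, diameter $O(1)$ | FPT | $2^{O(a\log a)}$ | no $2^{o(a\log a)}$ |
| $\mathrm{vc}$, unweighted, no shared terminals | FPT, doubly exponential | $2^{O(\mathrm{vc}^2\log\mathrm{vc})}$ | no $2^{o(\mathrm{vc}^2)}$ |
| $\mathrm{vc}$, unweighted | – | – | NP-hard for $\mathrm{vc}\le 8$ |

*Table 1: Results for minimum-cost solutions. Polynomial factors are omitted. The first four lower bounds assume ETH.*

### 1.1 Our contribution

Our main result is a matching pair of bounds for the number of edges and for the number of vertices (Theorems 1 and 2, Corollary 1).

For the upper bound, we show that some optimal solution consists of shortest paths for one common length function. The lengths can be huge, so we do not guess them. Instead, we guess how many of $O(|E|^4)$ fictitious agents would use each edge. These counts take $O(|E|\log|E|)$ bits, and they determine the edges used by every real agent.

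For the lower bound, we store $\Theta(\log|E|)$ bits in the load of a single edge. We construct one sparse graph on which the terminal pairs alone can express a wide class of functions of these loads. This class encodes 3-coloring of graphs that are larger by a logarithmic factor.

For the vertex cover number, we replace the doubly exponential algorithms of [1] for unweighted graphs by a single faster algorithm (Theorem 3). Without shared terminals, its exponent is optimal under ETH up to a logarithmic factor (Theorem 4). With unrestricted sharing, there is not even an XP algorithm unless P = NP (Theorem 5).

### 1.2 Related work

**Steiner Orientation.** The problem is NP-complete [3]. The closest earlier lower bounds for our parameters are due to Hanaka et al. [2]. They exclude time $(2-\varepsilon)^{|E|}|V|^{O(1)}$ under the Strong ETH, and time $f(\mathrm{vc})|V|^{o(\mathrm{vc}^2)}$ under ETH. Both bounds are matched by algorithms for Steiner Orientation. Theorems 2 and 5 therefore separate CC-MAR from its zero-cost case. Theorem 4 borrows from [2] the idea of placing a gadget between each pair of cover vertices.

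**Congestion Games.** CC-MAR is a potential game whose optimal solutions are Nash equilibria [1]. Section 3 starts from this fact. Brand et al. [8] study the parameterized complexity of optimal routing in ordinary atomic congestion games.

**Shortest Path Systems.** A system of unique shortest paths is determined by its endpoints and its edge loads; see Bodwin's flow characterization [6]. Cizma and Linial [7] count such systems by means of signatures. Claim 1 is an algorithmic use of this known principle.

**Superexponential Lower Bounds.** Lokshtanov, Marx and Saurabh [5] developed lower bounds of the form $2^{\Omega(p\log p)}$. Our first reduction step is a variant of the grouping technique of Cygan et al. [4].

## 2 Preliminaries

**Notation and Problem Setting.** An instance $\Gamma=(G,\mathcal T)$ consists of a mixed graph $G=(V,E,A)$, positive integer weights $w_e$ on $E$, and a list $\mathcal T$ of $k$ terminal pairs $(s_i,t_i)$ with $s_i\ne t_i$. Repeated pairs are listed explicitly, and $|\Gamma|$ is the input size. Members of $E$ are *edges* and members of $A$ are *arcs*. Degree, diameter and vertex cover number refer to the underlying undirected graph.

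Each edge $\{u,v\}$ has two *darts*, $(u,v)$ and $(v,u)$, which inherit its weight. We write $\vec E$ for the set of darts, $\bar a$ for the reverse of a dart $a$, and $D(P)$ for the set of darts used by a path $P$.

A *solution* $\mathcal P=(P_1,\dots,P_k)$ consists of one $s_i$-$t_i$ path for each agent. We assume that a solution exists. The *load* $x_a$ is the number of its paths that use the dart $a$. Let $\mathrm{cost}(P,Q)$ be the total weight of the edges that $P$ and $Q$ use in opposite directions. The objective is to minimize

$$\mathrm{cost}(\mathcal P)=\sum_{i<j}\mathrm{cost}(P_i,P_j)=\sum_{\{u,v\}\in E}w_{uv}x_{uv}x_{vu}.$$

The cost is nondecreasing in each load, so shortening walks to paths never increases it.

**Observation 1.** *Orienting every 2-edge-connected component of $(V,E)$ strongly preserves the optimum. Afterwards the edges form a forest.*

*Proof.* Such an orientation exists by Robbins' theorem [9] and can be found by depth-first search. A solution of the new instance has the same cost in the old one. Conversely, a step against the orientation can be replaced by a directed path inside its component, which increases no load outside the components. ∎

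**Parameterized Complexity.** For a parameter $p$, an FPT algorithm runs in time $f(p)|\Gamma|^{O(1)}$, and an XP algorithm runs in time $|\Gamma|^{f(p)}$. We use ETH only through the following consequence.

**Proposition 1** ([4, Lemma 1])**.** *Unless ETH fails, 3-coloring of $N$-vertex graphs of maximum degree four cannot be solved in time $2^{o(N)}$.*

## 3 A Game-Theoretic Property of Optimal Solutions

Fix a solution $\mathcal P$. Give each dart the length $\ell(a)=w_ax_{\bar a}$. For this and all later length functions, arcs have length zero. Every path $Q$ satisfies $\ell(Q)=\sum_j\mathrm{cost}(Q,P_j)$, and $\mathrm{cost}(P_i,P_i)=0$. Hence, if $\mathcal P'$ arises by replacing $P_i$ with $Q$, then

$$\mathrm{cost}(\mathcal P')-\mathrm{cost}(\mathcal P)=\ell(Q)-\mathrm{cost}(Q,P_i)-\ell(P_i)\le \ell(Q)-\ell(P_i).\tag{1}$$

To break ties, let $\mu$ assign the values $2^0,\dots,2^{2|E|-1}$ to the darts, and put

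$$\lambda=4^{|E|}\ell+\mu.\tag{2}$$

Comparing paths by $\lambda$ is the same as comparing them lexicographically by $(\ell,\mu)$. Moreover, $\lambda$ is *generic*: it is positive on darts, and distinct sets of darts have distinct total lengths. Thus all $\lambda$-shortest paths from a vertex set $X$ to a vertex set $Y$ have the same dart set, which we denote by $D_\lambda(X,Y)$.

**Proposition 2.** *Every instance has an optimal solution and a generic length function $\lambda$ such that every agent uses a $\lambda$-shortest path.*

*Proof.* Choose an optimal solution that minimizes $\sum_i\mu(P_i)$, and define $\lambda$ by (2). Let $Q$ be any $s_i$-$t_i$ path. By (1), $\ell(Q)\ge\ell(P_i)$. If equality holds, replacing $P_i$ with $Q$ gives another optimal solution, so $\mu(Q)\ge\mu(P_i)$. Hence $\lambda(Q)\ge\lambda(P_i)$. ∎

## 4 Tight Bounds for Minimum-Cost Solutions

### 4.1 Parameterized by the number of edges

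**Theorem 1.** *A minimum-cost solution can be computed in time $2^{O(|E|\log|E|)}|\Gamma|^{O(1)}$ and polynomial space.*

*Proof.* Let $m=|E|$, and let $W$ be the set of endpoints of edges, so $|W|\le 2m$. Fix $\mathcal P$ and $\lambda$ as in Proposition 2.

A *probe* is a tuple $p=(u,u',v,v')\in W^4$ such that $G$ has a path from $\{u,u'\}$ to $\{v,v'\}$. Put $D_p=D_\lambda(\{u,u'\},\{v,v'\})$. Define the *signature* $z$ by

$$z_a=|\{p: a\in D_p\}|\in\{0,\dots,16m^4\}\qquad(a\in\vec E).$$

**Claim 1.** *Given $G$ and $z$, all sets $D_p$ can be computed in polynomial time.*

*Proof of the claim.* Consider the following linear program on the digraph $(V,A\cup\vec E)$. For each probe, send one unit of flow from $\{u,u'\}$ to $\{v,v'\}$, using an auxiliary source and sink. Require the total flow on each dart $a$ to be at most $z_a$. Shortest paths give a feasible solution, and the program does not mention $\lambda$.

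Take any feasible solution and decompose each flow into paths and cycles. The flow of $p$ has total $\lambda$-length at least $\lambda(D_p)$. All flows together have length at most

$$\sum_a\lambda(a)z_a=\sum_p\lambda(D_p).$$

So equality holds for every probe. Every path in the decomposition for $p$ is therefore shortest, and its dart set is $D_p$. ⋄

**Claim 2.** *Given the sets $D_p$, all sets $D(P_i)$ can be computed in polynomial time.*

*Proof of the claim.* If $s_i$ reaches $t_i$ using only arcs, then $D(P_i)=\emptyset$. Otherwise, let $X_i$ be the set of vertices of $W$ reachable from $s_i$ in $(V,A)$. Let $Y_i$ be the set of vertices of $W$ that reach $t_i$ in $(V,A)$.

Every $s_i$-$t_i$ path contains an $X_i$-$Y_i$ path with the same darts. Every $X_i$-$Y_i$ path extends by arcs to an $s_i$-$t_i$ walk. Hence $D(P_i)=D_\lambda(X_i,Y_i)$.

Call $(u,v)\in X_i\times Y_i$ a *winner* if $(u,u,v,v)$ is a probe and

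$$D_{(u,u',v,v')}=D_{(u,u,v,v)}\quad\text{for all }(u',v')\in X_i\times Y_i.$$

The ends of a shortest $X_i$-$Y_i$ path form a winner. Conversely, a winner has minimum distance among all pairs in $X_i\times Y_i$. We can therefore find any winner $(u,v)$ and output $D_{(u,u,v,v)}$. ⋄

The algorithm tries all $(16m^4+1)^{2m}$ candidate signatures. For each one, it runs the two procedures and routes each agent using only arcs and the darts computed for that agent. A candidate is discarded if any step fails. The cheapest solution found is returned.

For the true signature, every load is at most the corresponding load of $\mathcal P$. The returned solution is thus optimal. ∎

**Corollary 1.** *A minimum-cost solution can be computed in time $2^{O(p\log p)}|\Gamma|^{O(1)}$ for $p=|V|$. On connected graphs, the same holds for $p=|A|\cdot\mathrm{diam}(G)$.*

*Proof.* Observation 1 leaves fewer than $|V|$ edges, which proves the first statement.

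For the second, apply Observation 1, and replace every edge that is a bridge of the underlying graph by two opposite arcs. The loads on a bridge are the same in all solutions, so all costs change by the same amount. Let $F$ be the set of remaining edges.

To bound $|F|$, take the original underlying graph and contract the 2-edge-connected components of $(V,E)$. The resulting multigraph has diameter at most $\mathrm{diam}(G)$, and deleting the original arcs leaves a forest. A breadth-first tree therefore has at most $|A|$ fundamental cycles, each of length at most $2\,\mathrm{diam}(G)+1$. These cycles cover $F$, since no edge of $F$ is a bridge. Now apply Theorem 1. ∎

### 4.2 A matching lower bound

**Theorem 2.** *Unless ETH fails, CC-MAR cannot be solved in time $2^{o(n\log n)}|\Gamma|^{O(1)}$, where $n=|V|+|E|+|A|$. This holds even when*

- *$G$ is unweighted and acyclic, and $E$ is a matching;*
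- *there are $n^{O(1)}$ agents, each with at most two possible paths.*

*One may additionally require either maximum degree three or diameter at most an absolute constant.*

The reduction passes through two intermediate problems.

A *$(q,d)$-grid CSP* has a variable $\xi_c\in\{0,\dots,d-1\}$ for every cell $c\in[q]^2$. Two distinct cells are *aligned* if they share a row or a column. Each ordered pair of aligned cells has a set of forbidden value pairs. The CSP is satisfiable if some assignment avoids all forbidden pairs.

**Proposition 3.** *Let $q\ge2$ and $b\ge1$ be integers, and let $d=3^{25b}$. Given a graph $H$ of maximum degree four with at most $bq^2$ vertices, one can construct in time $(qd)^{O(1)}$ a $(q,d)$-grid CSP that is satisfiable if and only if $H$ is 3-colorable.*

*Proof.* Partition $V(H)$ into sets $U_1,\dots,U_q$ of size at most $bq$. Let $U_i^+$ be the closed neighborhood of $U_i$. Then $|U_i^+|\le5bq$, and every vertex lies in at most five of these neighborhoods.

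We assign each vertex a column in $[q]$. The *bag* $B_{(i,j)}$ consists of the vertices of $U_i^+$ assigned to column $j$. Process the vertices one at a time, keeping all bags of size at most $25b$. When $v$ is processed, each $U_i^+$ containing $v$ has fewer than $5bq$ processed vertices, so row $i$ has fewer than $q/5$ full bags. Fewer than $q$ columns are blocked for $v$, and the process can continue.

Let the values of $\xi_c$ encode the maps $B_c\to\{1,2,3\}$, with repetitions if necessary. For aligned cells $c,c'$, forbid a pair of values unless the two maps agree on $B_c\cap B_{c'}$ and together properly color $H[B_c\cup B_{c'}]$.

A proper coloring of $H$ gives a satisfying assignment. Conversely, all bags containing a vertex lie in one column, so a satisfying assignment gives that vertex a single color. Both ends of any edge lie in some $U_i^+$, and hence in bags of row $i$. Their colors therefore differ. ∎

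The second problem has a variable $y_e\in\{0,\dots,R\}$ for each $e=(i,j,\sigma)\in[q]^2\times[3]$. We call $i$, $j$ and $\sigma$ the row, column and *sheet* of $e$. Two indices are *linked* if they have different sheets and share a row or a column, possibly both. A *$(q,R)$-energy* is a function

$$\Phi(y)=\sum_e f_e(y_e)+\sum_{(e,e')\text{ linked}}h_{ee'}(y_e-y_{e'}).$$

Here all $f_e$ and $h_{ee'}$ are given by tables of integers. The $f_e$ are arbitrary, and each $h=h_{ee'}$ is *concave*: $2h(t)\ge h(t-1)+h(t+1)$ for $|t|<R$. The *height* of $\Phi$ is one plus the largest absolute value in its tables.

A constraint is generally not concave. The next proof makes it concave by subtracting a square, and cancels the unwanted product term with a negated copy of one variable.

**Proposition 4.** *Given a $(q,d)$-grid CSP, one can construct in time $(qd)^{O(1)}$ a nonnegative $(q,2d^2)$-energy of height $(qd)^{O(1)}$ whose minimum is zero if and only if the CSP is satisfiable.*

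*Proof.* Subtract $d^2$ from every variable, which leaves all differences unchanged. Denote the three shifted variables of cell $c$ by $\alpha_c,\beta_c,\gamma_c\in\{-d^2,\dots,d^2\}$.

The map $(\xi,\xi')\mapsto d\xi-\xi'$ is injective on $\{0,\dots,d-1\}^2$. Let $g_{cc'}(t)=1$ if $t$ is the image of a pair forbidden for $(c,c')$, and let $g_{cc'}(t)=0$ otherwise. With $M=8q^3d^4$, define

$$
\begin{aligned}
\Phi={}&M\sum_c\Big[(\alpha_c+\beta_c)^2+(\gamma_c+d\beta_c)^2+\mathbf 1\big(\alpha_c\notin\{0,\dots,d-1\}\big)\Big]\\
&+\sum_{(c,c')\text{ aligned}}\Big[g_{cc'}(\gamma_c-\alpha_{c'})+2\gamma_c(\alpha_{c'}+\beta_{c'})\Big].
\end{aligned}
$$

The second sum has fewer than $2q^3$ terms, each at least $-4d^4$. Thus $\Phi>0$ whenever the first sum is nonzero. The first sum vanishes exactly when

$$(\alpha_c,\beta_c,\gamma_c)=(\xi_c,-\xi_c,d\xi_c)\quad\text{for all }c,$$

for some assignment $\xi$. In that case $\Phi$ counts the violated constraints. This proves the statement about the minimum.

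It remains to check that $\Phi$ is an energy. Expand it, and rewrite every product of distinct variables using $2yy'=y^2+y'^2-(y-y')^2$. Apart from functions of one variable, the terms are

$$-M(\alpha_c-\beta_c)^2,\qquad -Md(\gamma_c-\beta_c)^2,\qquad -(\gamma_c-\beta_{c'})^2,$$

$$g_{cc'}(\gamma_c-\alpha_{c'})-(\gamma_c-\alpha_{c'})^2.$$

Each depends on the difference of two linked variables. The first three are clearly concave. The last is concave because a 0/1-valued function has second differences at most $2$, while $-t^2$ has second differences $-2$. All table entries are bounded by a polynomial in $q$ and $d$. ∎

We now show that one sparse graph realizes every energy.

**Proposition 5.** *For all $q,R\ge1$ there is an unweighted acyclic mixed graph $G_{q,R}$ with $O(q^2+qR)$ vertices, edges and arcs, whose edges form a matching and whose diameter is $O(1)$, with the following property. Given a $(q,R)$-energy $\Phi$ of height $L$, one can compute in time polynomial in $q,R,L$ an instance $(G_{q,R},\mathcal T)$ and an integer $K$ such that the optimum is $K+\min\Phi$. Every agent has at most two possible paths.*

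*Proof.* We first express $\Phi$ through minima of two quantities.

**Claim 3.** *In time polynomial in $q,R,L$, one can find an integer $K$ and a polynomially bounded positive integer $C$ such that*

$$\Phi(y)+K=\sum_e\varphi(y_e)+\Psi(y),\qquad \varphi(y)=C\sum_{\tau=1}^{R-y}\tau.\tag{3}$$

*Here $\Psi$ is an explicit sum of polynomially many terms, with repetitions. Each term has the form $\min(y_e,\tau)$ or $\min(y_e,y_{e'}+\tau)$, where $0\le\tau\le R$ and $e,e'$ are linked.*

*Proof of the claim.* For a concave table $h$, put $\kappa_\tau=2h(\tau)-h(\tau-1)-h(\tau+1)$, an integer between $0$ and $4L$. The function

$$h(t)-\sum_{|\tau|<R}\kappa_\tau\min(t,\tau)$$

has zero second differences, so it is affine with integer coefficients. Moreover,

$$\min(y-y',\tau)=\begin{cases}\min(y,y'+\tau)-y'&\text{if }\tau\ge0,\\ \min(y',y+|\tau|)+\tau-y'&\text{if }\tau<0.\end{cases}$$

Apply these identities to every $h_{ee'}$, and absorb all affine terms into the functions $f_e$. The new $f_e$ are bounded in absolute value by a positive integer $L'$ that is polynomial in $q,R,L$.

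Set $C=4L'$ and $\psi_e=f_e-\varphi$. The function $\varphi$ decreases by at least $C$ at each step and has second differences $C$. Hence $\psi_e$ is nondecreasing and concave. Put $\delta_\tau=\psi_e(\tau)-\psi_e(\tau-1)$ for $\tau\in[R]$, and $\delta_{R+1}=0$. Then

$$\psi_e(y)=\psi_e(0)+\sum_{\tau=1}^R(\delta_\tau-\delta_{\tau+1})\min(y,\tau).$$

The coefficients of the minima are nonnegative, polynomially bounded integers. Take $K=-\sum_e\psi_e(0)$. ⋄

**The graph.** For each index $e$, create a *data edge* $\{l_e,r_e\}$. We attach three *boards* to these edges. Each board assigns a dart to every position $(i,j,\sigma)\in[q]^2\times[3]$:

- the *row board* assigns $(l_e,r_e)$, where $e=(i,j,\sigma)$;
- the *column board* assigns $(l_e,r_e)$, where $e=(j,i,\sigma)$;
- the *reverse board* assigns $(r_e,l_e)$, where $e=(i,j,\sigma)$.

Each board has its own copy of the following parts. The indices range over $i,j,j'\in[q]$, distinct $\sigma,\sigma'\in\{0,1,2,3\}$, and $\tau\in\{0,\dots,R\}$. The extra sheet $0$ represents the constant zero.

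1. There are *entrances* $\mathrm{in}(j,\sigma)$ and *exits* $\mathrm{out}(i,\sigma)$.
2. The *lane* $(i,j,\sigma)$ leads from $\mathrm{in}(j,\sigma)$ to $\mathrm{out}(i,\sigma)$. If $\sigma=0$, it is a single arc. Otherwise it consists of an arc to $u$, the assigned dart $(u,v)$, and an arc from $v$.
3. The source $s(j,j',\sigma,\sigma')$ has arcs to $\mathrm{in}(j,\sigma)$ and $\mathrm{in}(j',\sigma')$.
4. The sink $t=t(i,\tau,\sigma,\sigma')$ has an arc from $\mathrm{out}(i,\sigma)$. It also has a *toll edge* to a new vertex $t'$, which has an arc from $\mathrm{out}(i,\sigma')$.

The graph has size $O(q^2+qR)$, and its edges form a matching. It is acyclic because every arc goes forward in the order: sources, entrances, data edges, exits, toll edges.

Every vertex is within constant distance of an entrance. Two entrances of one board are at distance at most four, through sources. The boards share the data edges, so the diameter is bounded.

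**Claim 4.** *For a source $s(j,j',\sigma,\sigma')$ and a sink $t(i,\tau,\sigma,\sigma')$ of the same board, there are exactly two paths from the source to the sink. One uses lane $(i,j,\sigma)$ and no toll edge. The other uses lane $(i,j',\sigma')$ and the toll edge of the sink.*

*Proof of the claim.* Such a path contains exactly one entrance, which is $\mathrm{in}(j,\sigma)$ or $\mathrm{in}(j',\sigma')$. It contains exactly one exit, which is $\mathrm{out}(i,\sigma)$ or $\mathrm{out}(i,\sigma')$. Each data edge is attached to just one entrance and one exit of this board, at opposite ends. So the subpath from entrance to exit is a lane, and the two have the same sheet. Since $\sigma\ne\sigma'$, only the two stated paths remain. ⋄

**The agents.** There are three kinds.

- *Guards.* For each sink $t$ with index $\tau$, add $\tau$ agents from $t$ to $t'$. In the reverse board, add $C\tau$ such agents instead. Their only path is the toll edge.
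- *Selectors.* For each $e=(i,j,\sigma)$ and each $\tau\in[R]$, add an agent from $s(j,j,\sigma,0)$ to $t(i,\tau,\sigma,0)$ in the reverse board. It either uses $(r_e,l_e)$ or pays the toll $C\tau$.
- *Evaluators.* Add one agent for each term of $\Psi$. For $\min(y_e,y_{e'}+\tau)$, choose the row or column board so that $e$ and $e'$ have positions $(i,j,\sigma)$ and $(i,j',\sigma')$. The agent travels from $s(j,j',\sigma,\sigma')$ to $t(i,\tau,\sigma,\sigma')$. For $\min(y_e,\tau)$, use the row board with $j'=j$ and $\sigma'=0$.

On a data edge, every crossing involves a selector and an evaluator. On a toll edge, every crossing involves a guard and a non-guard. Hence the total cost is the sum of the selectors' tolls and the evaluators' individual costs.

Let $y_e$ be the number of selectors that use $(r_e,l_e)$. Every vector $y$ with entries in $\{0,\dots,R\}$ can occur. For fixed $y$, the remaining $R-y_e$ selectors of $e$ pay at least $\varphi(y_e)$, with equality when they are those with the smallest tolls. Evaluators never cross one another, and by Claim 4 the cheaper path of each costs exactly its term of $\Psi$. The minimum cost for fixed $y$ is therefore the right-hand side of (3). ∎

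*Proof of Theorem 2.* Let $H$ have $N$ vertices and maximum degree four, where $N$ is sufficiently large. Set

$$b=\left\lfloor\frac{\log_3N}{200}\right\rfloor,\qquad q=\left\lceil\sqrt{N/b}\right\rceil,\qquad d=3^{25b}\le N^{1/8},\qquad R=2d^2=O(q).$$

Propositions 3–5 produce, in time $N^{O(1)}$, an instance whose optimum is $K$ if $H$ is 3-colorable and greater than $K$ otherwise. Its graph has size $n=\Theta(q^2)=\Theta(N/\log N)$, and it has $n^{O(1)}$ agents. An algorithm with running time $2^{o(n\log n)}|\Gamma|^{O(1)}$ would decide 3-colorability in time $2^{o(N)}$, contradicting Proposition 1.

The graph has bounded diameter. To obtain maximum degree three instead, merge the incoming arcs of each vertex through a binary in-tree that ends in a single arc. Treat its outgoing arcs symmetrically. Each original vertex then has at most two arcs and one edge. The size grows by a constant factor, and paths and costs are preserved. ∎

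## 5 Minimum-Cost Solutions under Small Vertex Cover

### 5.1 Unweighted graphs with few shared terminals

A vertex is *shared* if it occurs in the terminal pairs of at least two agents. There are at most $k$ shared vertices. The next theorem therefore covers both cases treated in [1]: parameter $\mathrm{vc}+k$, and parameter $\mathrm{vc}$ without shared vertices.

**Theorem 3.** *On unweighted graphs, a minimum-cost solution can be computed in time $2^{O(p^2\log p)}|\Gamma|^{O(1)}$, where $p$ is the vertex cover number plus the number of shared vertices.*

*Proof.* Apply Observation 1, and compute a vertex cover $S$ of size at most $2\,\mathrm{vc}$. Since the edges form a forest, at most $|S|$ vertices outside $S$ have two or more edges. Add these vertices and all shared vertices to $S$. Now $|S|=O(p)$.

A *leaf* is a vertex outside $S$ with exactly one edge; it may also have arcs. The *natural direction* of this edge is away from the leaf if the leaf is a source, and towards it otherwise. Our aim is to orient all but $O(p^2)$ leaf edges naturally and then apply Theorem 1.

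The *core* of an agent's path is its subpath from the first to the last vertex in $S$. It omits at most the first and last steps. Put $X_i=\{s_i\}$ if $s_i\in S$, and otherwise let $X_i$ be the set of vertices reachable from $s_i$ in one step. Define $Y_i$ symmetrically for $t_i$.

Choose an optimal solution $\mathcal P$ that minimizes the total $\mu$-length of its cores, and define $\lambda$ by (2). A leaf is *active* if its edge lies in a core of $\mathcal P$. A *unit* is either an agent, which owns its terminals outside $S$, or a non-terminal leaf, which owns itself. Distinct units own disjoint sets of vertices. A unit is *special* if it owns an active leaf.

**Claim 5.** *Every core of $\mathcal P$ is a $\lambda$-shortest path between its ends. If agent $i$ is not special, its core is a $\lambda$-shortest $X_i$-$Y_i$ path.*

*Proof of the claim.* Let $J$ be the core of $P_i$, and suppose that $J'$ is a shorter competitor in either statement. Extend $J'$ to an $s_i$-$t_i$ walk. For the first statement, use the steps of $P_i$ outside $J$. For the second, use any suitable first and last steps. In that case these steps have $\ell$-length zero, since the edge of an inactive leaf is never used against its natural direction.

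Only $s_i$ and $t_i$ can repeat on this walk. Cut it at the first occurrence of $t_i$ and the last preceding occurrence of $s_i$. This gives a path $Q$ whose core is a subpath of $J'$. Thus

$$\ell(Q)-\ell(P_i)\le\ell(J')-\ell(J),$$

and the core of $Q$ has $\mu$-length at most $\mu(J')$. Since $\lambda(J')<\lambda(J)$, inequality (1) contradicts the choice of $\mathcal P$. ⋄

A *passage* is a $\lambda$-shortest path $u,z,v$ with $u,v\in S$ that uses the edge of an active leaf $z$. By Claim 5, every active leaf has a passage. By genericity, the pair $(u,v)$ determines the dart of the passage, and hence $z$. There are therefore at most $|S|^2$ passages and at most $|S|^2$ special units.

Let $\prec$ order $S\times S$ by $\lambda$-distance, with ties broken arbitrarily. Let $\pi_i$ be the $\prec$-least pair of $X_i\times Y_i$. The *record* of a special unit contains the following information.

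- Its kind: agent or non-terminal leaf.
- For each vertex it owns, the passages through that vertex. A passage is recorded by its ends and by which of its two steps is the edge.
- For an agent $i$, the pair $\pi_i$ and the ends of its core. For each terminal, we also record whether $P_i$ joins it to the core by an arc, by an edge, or by no step.

The order and all records together take $O(p^2\log p)$ bits.

A unit *fits* a record if it has the recorded kind and its corresponding vertices have all recorded edges and arcs. For an agent, we also require the recorded least pair. A terminal recorded as lying in $S$ must be that same vertex, and any other terminal must lie outside $S$. Given $\prec$, these conditions can be tested in polynomial time.

**Claim 6.** *Let $\theta$ map the special units injectively to units that fit their records. Then some optimal solution uses every leaf edge only in its natural direction, except possibly at leaves owned by the images of the special units.*

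*Proof of the claim.* The map $\theta$ preserves kinds and least pairs. Extend it to a permutation of all units with the same property. It sends each active leaf $z$ to the corresponding leaf $\theta(z)$ of the image unit, and these leaves are distinct.

For each agent $i$, we construct a walk for agent $\theta(i)$. If $i$ is special, take the core of $P_i$, with first and last steps of the recorded kinds. Otherwise take a $\lambda$-shortest path between the vertices of $\pi_i=\pi_{\theta(i)}$, and join it to the terminals of $\theta(i)$. By Claim 5, this shortest path has the same darts as the core of $P_i$.

In both cases the middle path is $\lambda$-shortest and uses leaf edges only in passages. Replace each passage $u,z,v$ by $u,\theta(z),v$, which is possible because the records fit.

The loads on edges inside $S$ are unchanged. For each active $z$, the edge of $\theta(z)$ has the loads that the edge of $z$ had before. Every other leaf edge is used at most once, by its own agent and in its natural direction. All weights are one, so the cost is unchanged. Shortening the walks to paths completes the proof. ⋄

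The algorithm enumerates all orders and all lists of records within the above bounds. For each, it uses bipartite matching to find distinct fitting units. It then orients naturally the edges of all leaves not owned by those units. At most $|S|+2|S|^2$ edges remain. If the resulting instance is feasible, it is solved by Theorem 1.

Every solution obtained has the same cost in the original instance. For the true order and records a matching exists, and Claim 6 shows that the resulting solution is optimal. The total time is $2^{O(p^2\log p)}|\Gamma|^{O(1)}$. ∎

**Theorem 4.** *Unless ETH fails, no algorithm decides in time $2^{o(\mathrm{vc}^2)}|\Gamma|^{O(1)}$ whether an unweighted instance without shared vertices has a solution of cost zero.*

*Proof.* Let $H$ have $N\ge2$ vertices and maximum degree four. Apply Proposition 3 with $b=1$ and $q=\lceil\sqrt N\rceil$, so that $d$ is a constant.

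For $i,j\in[q]$ and each value $\xi$, create hubs $r_{i,\xi}$, $a_{j,\xi}$ and $a'_{j,\xi}$. Create a vertex $v_{i,j,\xi}$ with an edge to $r_{i,\xi}$ and with arcs $a_{j,\xi}\to v_{i,j,\xi}\to a'_{j,\xi}$. Each agent below receives a private source and a private sink.

- For each cell $(i,j)$, add an agent whose source has arcs to $a_{j,\xi}$ for all $\xi$, and whose sink has arcs from $r_{i,\xi}$ for all $\xi$. Its paths correspond to the values $\xi$. The path for $\xi$ uses the single dart $(v_{i,j,\xi},r_{i,\xi})$.
- For each pair $(\xi,\xi')$ forbidden for cells $(i,j)$ and $(i',j')$, add an agent. Its source has arcs to $r_{i,\xi}$ and $r_{i',\xi'}$. Its sink has arcs from $a'_{j,\xi}$ and $a'_{j',\xi'}$.

An agent of the second kind uses a single dart, directed into $v_{i,j,\xi}$ or $v_{i',j',\xi'}$, and both choices are available. Indeed, combining the row of one cell with the column of the other requires $\xi=\xi'$, and gives one of the same two vertices because the cells are aligned.

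Such an agent can avoid crossings exactly when its forbidden pair has not been chosen. So the optimum is zero if and only if the CSP is satisfiable. The hubs form a vertex cover of size $3qd=O(\sqrt N)$, and Proposition 1 gives the bound. ∎

### 5.2 Unrestricted sharing of terminals

**Theorem 5.** *CC-MAR is NP-hard on unweighted acyclic mixed graphs of vertex cover number at most eight.*

*Proof.* We reduce from unweighted Max-Cut, which is NP-hard [10]. Given a graph $H$, put

$$M=2|E(H)|+1,\qquad \Pi=\{(1,3),(2,3),(2,4)\}.$$

Let $\delta_i$ be the number of pairs of $\Pi$ that contain $i$.

Create hubs $h_0,\dots,h_5,g,g'$, the arc $h_1\to h_4$, and the edge $\{g,g'\}$. Add one guard from $g'$ to $g$. For each $v\in V(H)$, add the following.

- Vertices $v^1,\dots,v^4$ with edges $\{v^i,h_i\}$, and arcs $v^1\to g$ and $g'\to v^4$.
- For $(i,j)\in\Pi$, arcs $v^i\to h_j$ and $h_i\to v^j$, and $2M$ evaluators from $v^i$ to $v^j$.
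- For $i\in\{1,2\}$, a vertex $\hat v^i$ with an edge to $h_0$, and arcs $\hat v^i\to h_i$ and $h_0\to v^i$. Add a selector from $\hat v^i$ to $v^i$, and $M\delta_i$ guards from $h_0$ to $\hat v^i$.
- For $j\in\{3,4\}$, a vertex $\hat v^j$ with an edge to $h_5$, and arcs $h_j\to\hat v^j$ and $v^j\to h_5$. Add a selector from $v^j$ to $\hat v^j$, and $M\delta_j$ guards from $\hat v^j$ to $h_5$.

Finally, for each $uv\in E(H)$, add evaluators from $u^1$ to $v^4$ and from $v^1$ to $u^4$.

The eight hubs form a vertex cover. The components of $(V,E)$ are the edge $\{g,g'\}$ and stars $T_i$ centered at $h_i$. All arcs go forward in the order $T_0,T_1,T_2,\{g,g'\},T_3,T_4,T_5$. So the graph is acyclic and every guard has a unique path.

By monotonicity of the cost, we need only consider paths whose dart sets are minimal under inclusion. There are no arcs between $T_1$ and $T_2$, or between $T_3$ and $T_4$. This leaves two choices for each selector and evaluator.

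- The selector of $v^i$ uses either the edge $\{v^i,h_i\}$ or the guarded edge at $\hat v^i$. Put $y_v^i=1$ in the first case. In the second, put $y_v^i=0$; the selector then pays $M\delta_i$.
- An evaluator from $v^i$ to $v^j$, with $(i,j)\in\Pi$, uses either $(v^i,h_i)$ or $(h_j,v^j)$.
- An evaluator from $u^1$ to $v^4$ uses either $(g,g')$ or both $(u^1,h_1)$ and $(h_4,v^4)$.

On every edge $\{v^i,h_i\}$, all evaluators move in one direction and the selector moves in the other. The minimum cost for fixed $y$ is therefore

$$
\begin{aligned}
&M\sum_v\sum_{(i,j)\in\Pi}\Big[2-y_v^i-y_v^j+2\min(y_v^i,y_v^j)\Big]\\
&\quad+\sum_{uv\in E(H)}\Big[\min(y_u^1+y_v^4,1)+\min(y_v^1+y_u^4,1)\Big].
\end{aligned}
$$

The first bracket is $1$ if $y_v^i\ne y_v^j$ and $2$ otherwise. The second sum lies between $0$ and $M-1$. Every optimum thus satisfies $y_v^1=y_v^2=1-y_v^3=1-y_v^4$ for all $v$. The second bracket is then $1$ if $y_u^1\ne y_v^1$ and $2$ otherwise. Hence the optimum equals

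$$3M|V(H)|+2|E(H)|-\mathrm{maxcut}(H).\qquad ∎$$

## 6 Conclusion

Under ETH, the optimal parameter dependence of CC-MAR is $2^{\Theta(p\log p)}$ when $p$ is the number of edges or the number of vertices. Minimizing crossings is therefore strictly harder than avoiding them for both parameters. For constant vertex cover number the difference is larger: the zero-cost case is polynomial [2], while minimization is NP-hard.

Two gaps remain. The exponents in Theorems 3 and 4 differ by a factor of $\log\mathrm{vc}$, and we do not know the smallest vertex cover number for which the problem is NP-hard. It would also be interesting to know whether Theorem 2 extends to planar graphs.
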